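# Individualized Rank Aggregation without an Exponential Price for Strong Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative ranking asks for one ranking per user, given a few pairwise comparisons from each user. In the standard model the comparisons follow the Bradley–Terry–Luce law, with a $d_1\times d_2$ score matrix of rank $r$ whose entries are bounded by $\alpha$. Existing guarantees for efficient estimators either carry a factor exponential in $\alpha$ or converge at a slow rate. We give a polynomial-time estimator that avoids both. From $n$ comparisons, its ranking regret and its mean absolute error in the comparison probabilities are at most $\alpha^{5/2}\sqrt{r(d_1+d_2)/n}$, up to logarithmic factors. The dependence on $r$, $d_1$, $d_2$ and $n$ is optimal, and no condition is placed on singular values or singular vectors. The estimator also recovers the scores at a comparable rate, apart from $O(\alpha\log^2 n)$ additive constants per user.

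## 1 Introduction

Users often reveal which of two items they prefer without revealing a score for either. If their tastes are governed by a few latent factors, comparisons made by one user help to rank items for the others. Lu and Negahban [14] made this precise. They showed that a nuclear norm regularized likelihood learns a rank $r$ score matrix from roughly $rd$ comparisons, where $d$ is the total number of users and items. This matches the number of numerical ratings needed in matrix completion.

The match holds only when preferences are weak. If scores can be as large as $\alpha$, their sample size is multiplied by a factor of order $e^{4\alpha}$. The guarantee is therefore empty for a population in which some comparisons have near-certain outcomes.

An exponential factor is unavoidable for estimating every score, because a lopsided comparison says little about the size of a gap. But that size is not needed to rank the two items or to predict the choice between them. This leaves a basic question: can individual rankings be learned efficiently, at the matrix completion rate, when preferences are strong? We show that they can, at a cost polynomial in $\alpha$.

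**Past Work.** Negahban, Oh, Thekumparampil and Xu [15] extend [14] to graph sampling and multiway choices, and their bounds remain exponential in $\alpha$. Park et al. [16] avoid the exponential by proving an excess risk bound of order $\alpha\sqrt{rd/n}$, up to a logarithm. For the losses studied here this gives the slow rate $n^{-1/4}$. The same two kinds of guarantee appear in one-bit matrix completion [5].

Fan, Kwon and Zhu [7] and Li, Simchi-Levi and Sun [13] obtain entrywise bounds and confidence intervals under incoherence and conditioning assumptions. Both treat the score bound as a constant. The bound in [13] displays a polynomial in that constant, but the example in Section 2 shows that no entrywise bound can remain polynomial as $\alpha$ grows.

One could also approximate the link by polynomials and apply spectral estimation, as in [20], but the effective rank is then $(\alpha\log n)^{O(r)}$. Neighborhood methods [10] give consistency from ratings in a nonparametric model, using many more observations. For logistic bandits, where the features are known, Faury et al. [8] remove the exponential from the leading term of the regret.

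**Our contributions.** The table gives the number of comparisons needed for ranking regret $\varepsilon$, up to logarithmic factors.

| Source | Comparisons |
|---|---|
| Lu and Negahban [14]; Negahban et al. [15] | $e^{O(\alpha)}\,rd/\varepsilon^2$ |
| Park et al. [16] | $\alpha^2\,rd/\varepsilon^4$ |
| Theorem 1 | $\alpha^5\,rd/\varepsilon^2$ |
| Lower bound (Theorem 2) | $rd/\varepsilon^2$ |

To our knowledge, this is the first polynomial-time guarantee that is optimal in $r$, $d$ and $\varepsilon$ and polynomial in $\alpha$.

The method uses a feature specific to comparisons. For every user, most items have many competitors with nearly the same score, and comparisons with those competitors are informative. They determine the user's scores up to one offset for each group of similar items. The difficulty is that the groups differ between users, so the offsets form a matrix of high rank. Our main tool is a convex penalty, built from randomly chosen users, that absorbs these offsets.

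Several ingredients have precedents:

- Chen, Gao and Zhang [3] group items of similar strength when estimating a single ranking.
- Kelner et al. [11] discard rows and columns to avoid incoherence.
- The exchangeability bound on leverage scores is from Cohen et al. [4].
- Our removal of high-leverage items is a form of the outlier removal of Dunagan and Vempala [6].
- Nuclear and group penalties are combined in [1].

Section 2 gives the model and Section 3 the estimator. The results are stated in Section 4 and proved in Section 5.

**Notation.** Let $d=d_1+d_2$, $L=\lceil\log_2 n\rceil$ and $\sigma(x)=1/(1+e^{-x})$. We write $\operatorname{avg}$ for a uniform average over users $k\in[d_1]$ or items $j,l\in[d_2]$. A set $A$ of items has *mass* $m(A)=|A|/d_2$.

For $x\in\mathbb R^{d_2}$, let $\|x\|^2=\operatorname{avg}_j x_j^2$ and $\|x\|_1=\operatorname{avg}_j|x_j|$. The vector $x1_A$ equals $x$ on $A$ and zero elsewhere. The ordinary Euclidean norm is $|\cdot|$. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le CL^Cb$.

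## 2 Problem Statement and Model

### 2.1 Data and Observation Model

The score matrix $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rows $\theta_k$, and $d_2\ge2$. For some $r\ge1$ and $\alpha\ge1$ we assume
$$\operatorname{rank}(\Theta^*)\le r,\qquad \max_{k,j}|\theta_{kj}|\le\alpha. \tag{1}$$
We observe $n$ independent tuples $(k,j,l,y)$. The user $k$ and the items $j,l$ are independent and uniform. The answer $y\in\{0,1\}$ equals one with probability
$$P_{kjl}=\sigma(\theta_{kj}-\theta_{kl}).$$
This is the model of [14], with the matrix rescaled by $\sqrt{d_1d_2}$.

The error of an estimate $\widehat P$ and the regret of a family of rankings $\pi=(\pi_k)$ are
$$\operatorname{Err}(\widehat P)=\operatorname*{avg}_{k,j,l}|\widehat P_{kjl}-P_{kjl}|,$$
$$\operatorname{Reg}(\pi)=\operatorname*{avg}_{k,j,l}|2P_{kjl}-1|\,1\{\pi_k\text{ orders }j,l\text{ contrary to }\theta_k\}.$$
The regret is the probability that $\pi$ mispredicts a new comparison, minus the same probability for the true rankings.

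**Discussion of assumptions.** We assume nothing about $\Theta^*$ beyond (1). In particular, the Frobenius normalization and row centering of [14] are not needed.

The scores themselves cannot be fully recovered at polynomial cost. Suppose that every user gives half the items the score $\alpha$ and the other half $-\alpha$. Halving this rank-one matrix changes each probability by at most $e^{-\alpha}$. The two matrices are therefore indistinguishable unless $n$ is at least of order $e^\alpha$. What is lost in this example is a single offset between two groups of items. Theorem 1(c) shows that a few such offsets per user are all that is ever lost.

## 3 Estimation Procedure

The procedure uses $\alpha$ but not $r$. Set
$$N=\lfloor n/L^2\rfloor,\quad I=\lceil\log_2d_2\rceil,\quad s=\lceil60\alpha L\rceil,\quad p_i=s2^i,\quad\tau=n^{-2},$$
and let $H$ be the largest integer with $4^H\le N/(dL)$.

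We perform runs $b=1,\dots,b_{\max}$. Run $b$ uses $\kappa=C_1L^32^b$, and $b_{\max}$ is the largest $b$ with $\kappa\le N/(4dL)$. If no such $b$ exists, or if $\alpha>n$, we return $\widehat P=1/2$ and zero scores.

Each run has rounds $0,\dots,L$, and each round has $H$ stages. Every stage uses a fresh batch of $N$ observations, which is possible because $H\le L/2$. Different runs may share data. A run starts with all items and permanently *deletes* some as it proceeds.

**Frames and the penalty.** For a set $S$ of items, define
$$\|x\|_S^2=\|x1_S\|^2+\tau\|x1_{S^c}\|^2.$$
A *frame* consists of a set $S$ and subspaces $V_0,\dots,V_I$ and $M_1,\dots,M_{d_1}$ of $\mathbb R^{d_2}$. We require $\dim V_i\le p_i$, $\dim M_k\le s(I+1)$, and
$$v_j^2\le\kappa p_i\|v\|_S^2\qquad\text{for all }i,\ v\in V_i,\ j\in S. \tag{2}$$
The frame of round $0$ has $S=[d_2]$ and all subspaces equal to $\{0\}$.

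Let $\|X\|_{*,S}$ be $(d_1d_2)^{-1/2}$ times the nuclear norm of $X$, computed after multiplying the columns outside $S$ by $\sqrt\tau$. The penalty is the norm
$$\Gamma(Y)=\min\Big\{\|X\|_{*,S}+\operatorname*{avg}_k\sum_{i=0}^I\sqrt{p_i}\,\|Z_{ki}\|_S\ :\ Y_k=X_k+\sum_iZ_{ki},\ Z_{ki}\in V_i\Big\}.$$

**The convex program.** Suppose we are given sets $\Omega_k\subseteq S$ and a number $w\le1$. *Keep* an observation of the current batch if $j,l\in\Omega_k$. Define
$$\ell_k(x)=\frac{d_1}{N}\sum\big[\log(1+e^{x_j-x_l})-y(x_j-x_l)\big],$$
where the sum is over the kept observations of user $k$. We solve
$$\min\Big\{\operatorname*{avg}_k\ell_k(z_k+Y_k)+\lambda_w\Gamma(Y)\ :\ z_k\in M_k,\ \|z_k\|_S\le2\alpha\Big\} \tag{3}$$
to additive accuracy $n^{-2}$, and return $\hat x_k=\hat z_k+\widehat Y_k$. Here
$$\lambda_w=C_2L^2w\sqrt{\alpha\kappa_wd/N},\qquad \kappa_1=1,\qquad\kappa_w=\kappa\ \text{ for }w<1.$$

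**One round.** The frame stays fixed during the round. Start with $\Omega_k^0=S$. For $h=0,\dots,H-1$, put $w=2^{-h}$ and do the following.

1. Delete every item that lies in more than $\kappa wd_1$ of the sets $\Omega_k^h$, and remove it from those sets.
2. Solve (3) with the sets $\Omega_k^h$.
3. Divide $\Omega_k^h$ into *bins* according to the value of $\lfloor\hat x_{kj}\rfloor$. A bin is *heavy* if its mass is at least $w/(60\alpha)$, and *light* otherwise.
4. Let $\Omega_k^{h+1}$ be the union of the light bins if this union has mass at most $w/2$. Otherwise let it be empty. Put $R_k^h=\Omega_k^h\setminus\Omega_k^{h+1}$.

Finally put $R_k^H=\Omega_k^H$. The sets $R_k^0,\dots,R_k^H$ are disjoint, cover the surviving items, and satisfy $m(R_k^h)\le2^{-h}$.

Let $W_k$ be the span of the vectors $1_B$ and $\hat x_k1_B$ over all heavy bins $B$ of user $k$. Here $\hat x_k$ is the fit from the stage that produced $B$. Each stage has at most $60\alpha$ heavy bins per user, so $\dim W_k\le s$.

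**The next frame.** Between rounds, draw independent uniform users $u_1,\dots,u_{2^{I-1}}$, called *anchors*. Then do the following.

1. Set $V_i=W_{u_1}+\dots+W_{u_{2^i}}$ for $i<I$, and $V_I=\mathbb R^{d_2}$.
2. Delete every item that, for some $h\le H$ and $i<I$, lies in more than $\kappa2^{i-h}$ of the sets $R_{u_1}^h,\dots,R_{u_{2^i}}^h$.
3. Let $S$ be the set of surviving items. While (2) fails at some $j\in S$, delete that item and update $S$.
4. Let $\Pi_i$ be the projection onto $V_i$ that is orthogonal for $\|\cdot\|_S$. Set $M_k=\sum_i\Pi_iW_k$.

**Output.** Let $S_b$ be the set of items that survive run $b$. Let $\widehat P^b_{kjl}=\sigma(\hat x_{kj}-\hat x_{kl})$, using stage $0$ of the last round of that run.

Set $\widehat P_{kjl}=\widehat P^b_{kjl}$ for the first $b$ with $j,l\in S_b$, and $\widehat P_{kjl}=1/2$ if there is none. The ranking $\hat\pi_k$ sorts the items by $\operatorname{avg}_l\widehat P_{kjl}$.

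For the scores, let $T_b=S_b\setminus\bigcup_{b'<b}S_{b'}$. The *blocks* of user $k$ are the sets $B\cap T_b$, where $B$ is a heavy bin of that user in the last round of run $b$. On such a block, $\hat\theta_k$ equals the fit that produced $B$. The remaining items form one more block, on which $\hat\theta_k=0$.

The procedure uses linear algebra and at most $L^3$ convex programs of polynomial size. In (3) one may restrict to $\Gamma(Y)\le1/\lambda_w\le n$. The total number of arithmetic operations is therefore polynomial in $n$ and $d$, with a universal exponent.

## 4 Main Results

**Theorem 1.** *There are universal constants $C_0,C_1,C_2$ for which the following holds. Let $\Theta^*$ satisfy (1), and put*
$$\varepsilon=C_0L^{C_0}\,\alpha^{5/2}\sqrt{rd/n}.$$

*(a) We have $\mathbb E\operatorname{Err}(\widehat P)\le\varepsilon$ and $\mathbb E\operatorname{Reg}(\hat\pi)\le\varepsilon$.*

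*(b) Every run satisfies $m(S_b)\ge1-2^{-b}$ and*
$$\mathbb E\operatorname*{avg}_{k,j,l}1\{j,l\in S_b\}(\widehat P^b_{kjl}-P_{kjl})^2\le2^{b/2}\varepsilon^2.$$
*Over all triples, $\mathbb E\operatorname{avg}_{k,j,l}(\widehat P_{kjl}-P_{kjl})^2\le\varepsilon^{4/3}$.*

*(c) Each user has at most $C\alpha L^2$ blocks. If $\mathcal O_k$ is the space of vectors that are constant on each block of user $k$, then*
$$\mathbb E\operatorname*{avg}_k\min_{o\in\mathcal O_k}\|\hat\theta_k+o-\theta_k\|_1\le\alpha^{3/2}\varepsilon.$$

A standard testing argument shows that part (a) has the right dependence on $r$, $d$ and $n$.

**Theorem 2.** *Let $2\le r\le\min(d_1,d_2)$. For every estimator $\hat\pi$, some $\Theta^*$ satisfying (1) has*
$$\mathbb E\operatorname{Reg}(\hat\pi)\ge C^{-1}\min\{1,\sqrt{rd/n}\}.$$
*The same holds for $\mathbb E\operatorname{Err}(\widehat P)$ and every estimator $\widehat P$.*

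Our procedure is thus minimax optimal up to logarithmic factors whenever $\alpha$ is polylogarithmic in $n$. This range includes odds that grow faster than every power of $n$.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

We may assume $\varepsilon<2$. Otherwise the error bounds in (a) and (b) are trivial, and (c) holds because $\hat\theta_k$ varies by less than one on each block. For large $C_0$, this assumption gives $\alpha^5rd\le n$ and $b_{\max}\ge1$.

We track how cheaply a frame represents the truth. Define
$$\gamma=\min\{\Gamma(Y):\ \theta_k-Y_k\in M_k\text{ and }\|\theta_k-Y_k\|_S\le2\alpha\text{ for all }k\}.$$
Taking $Y=\Theta^*$ shows that $\gamma\le\alpha\sqrt r$ for every frame.

The first lemma controls one solution of (3). Its error for user $k$ is
$$D_k=\operatorname*{avg}_{j,l}1\{j,l\in\Omega_k\}\big(\sigma(\hat x_{kj}-\hat x_{kl})-P_{kjl}\big)^2.$$

**Lemma 1.** *Fix a frame and $w\in[\sqrt{dL/N},1]$. Fix sets $\Omega_k\subseteq S$ of mass at most $w$, with each item in at most $\kappa wd_1$ of them. Let $\zeta=C_3\alpha^2L^3d/N$ for a large constant $C_3$. Then*
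$$\mathbb E\operatorname*{avg}_k(D_k-\zeta)_+\le C(\lambda_w\gamma+n^{-2}).$$

The positive part is essential. It says that the cost of fitting the free vectors $z_k$ cannot concentrate on a few users.

After a round, define $\bar\theta_k\in W_k$ as follows. On a heavy bin $B$, it equals $\hat x_k$ plus the mean of $\theta_k-\hat x_k$ over $B$. Elsewhere it is zero. Its entries are at most $\alpha+1\le2\alpha$ in absolute value. Put $e_k=\theta_k-\bar\theta_k$, and let $D_k^h$ denote $D_k$ at stage $h$.

**Lemma 2.** *For a universal constant $C_4\ge1$ and every $h<H$, we have $\|e_k1_{R_k^h}\|^2\le C_4\alpha^32^hD_k^h$.*

**Lemma 3.** *The items deleted during a run have mass at most $CL^3/\kappa$.*

Set $\beta^2=2C_4\alpha^3\zeta$. Call $(k,h)$ *exceptional* if $\|e_k1_{R_k^h}\|^2>2^h\beta^2$. Define
$$F_k=9\tau\alpha^2+\sum_{h:\,(k,h)\text{ exceptional}}\|e_k1_{R_k^h}\|^2,\qquad F=\operatorname*{avg}_kF_k.$$
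If $(k,h)$ is not exceptional, Cauchy–Schwarz gives
$$\|e_k1_{R_k^h}\|_1\le\beta. \tag{4}$$

**Lemma 4.** *Conditionally on a completed round, the next frame satisfies*
$$\mathbb E\gamma\lesssim\sqrt{\alpha rF}+\alpha r\sqrt\kappa\,\beta.$$

**Lemma 5.** *For any $\widehat P$, the rankings that sort by $\operatorname{avg}_l\widehat P_{kjl}$ have regret at most $16\operatorname{Err}(\widehat P)$.*

*The recursion.* Fix a run $b$. By Lemma 3, $m(S_b)\ge1-2^{-b}$ when $C_1$ is large. Put $\delta=\sqrt{2^bd/n}$, and let $\gamma_t$ be the expectation of $\gamma$ in round $t$.

The pair $(k,H)$ is never exceptional. Indeed, $\|e_k1_{R_k^H}\|^2\le\alpha^22^{-H}$ and $\alpha^24^{-H}\le4\alpha^2dL/N\le\beta^2$.

If $(k,h)$ is exceptional, Lemma 2 gives $D_k^h>2\zeta$, and hence $D_k^h\le2(D_k^h-\zeta)_+$. Since $2^h\lambda_{2^{-h}}\lesssim\sqrt\alpha\,\delta$ and $2^H\le n$, Lemmas 1 and 2 show that in round $t$
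$$\mathbb EF\lesssim\alpha^{7/2}\delta\gamma_t+\alpha^3/n. \tag{5}$$
We also have $\sqrt\kappa\,\beta\lesssim\alpha^{5/2}\delta$. Lemma 4 and Jensen's inequality now give
$$\gamma_{t+1}\lesssim\sqrt{\alpha^{9/2}r\delta\,\gamma_t}+\alpha^{7/2}r\delta.$$
By the arithmetic–geometric mean inequality,
$$\gamma_{t+1}\le\tfrac12\gamma_t+CL^C\alpha^{9/2}r\delta.$$
As $2^{-L}\gamma_0\le\alpha\sqrt r/n$, we conclude that $\gamma_L\lesssim\alpha^{9/2}r\delta$.

*Parts (a) and (b).* Write $\varepsilon_0^2=\alpha^5rd/n$. At stage $0$ we have $\lambda_1\lesssim\sqrt{\alpha d/n}$. Lemma 1, applied in the last round, gives
$$\mathbb E\operatorname*{avg}_kD_k^0\le\zeta+C(\lambda_1\gamma_L+n^{-2})\lesssim2^{b/2}\varepsilon_0^2.$$
This is the bound for run $b$ in part (b).

The pairs $(j,l)$ assigned to run $b$ form a fraction at most $2^{2-b}$ of all pairs. Those assigned to no run form a fraction at most $2^{1-b_{\max}}\lesssim d/n$. By Cauchy–Schwarz,
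$$\mathbb E\operatorname{Err}(\widehat P)\lesssim\sum_b\sqrt{2^{-b}\,2^{b/2}\varepsilon_0^2}+d/n\lesssim\varepsilon_0.$$
Lemma 5 gives the regret bound. Similarly, the expected squared error over all triples is
$$\lesssim\sum_b\min\{2^{-b},2^{b/2}\varepsilon_0^2\}+d/n\lesssim\varepsilon_0^{4/3}.$$

*Part (c).* There are at most $60\alpha Hb_{\max}+1$ blocks per user. Choose the offsets that define $\bar\theta_k$ in the last round of each run. The error on $T_b$ is then $e_k1_{T_b}$.

In that round, (5) gives $\mathbb EF\lesssim2^b\alpha^3\varepsilon_0^2$. Using (4) and $m(T_b)\le2^{1-b}$,
$$\mathbb E\operatorname*{avg}_k\|e_k1_{T_b}\|_1\le(H+1)\beta+\sqrt{2^{1-b}\,\mathbb EF}\lesssim\alpha^{3/2}\varepsilon_0.$$
Items in no $T_b$ contribute at most $\alpha2^{-b_{\max}}$. Summing over $b$ and taking $C_0$ large completes the proof. ∎

### 5.2 Proof of Lemma 1

Index the kept observations by $t$, and put $A_t(Y)=Y_{k_tj_t}-Y_{k_tl_t}$. Let $Y^*$ attain $\gamma$, and write $\lambda=\lambda_w$.

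Let $\mathcal M_k=\{z\in M_k:\|z\|_S\le2\alpha\}$. This ball has an $n^{-4}$-net of size at most $\exp(C\alpha L^3)$. Replacing $z$ by its net point changes each coordinate in $S$ by at most $n^{-3}$.

**Step 1: the dual norm.** For a vector $\eta$ indexed by the kept observations, define
$$\Gamma^\circ(\eta)=\sup_{\Gamma(Y)\le1}\frac1N\sum_t\eta_tA_t(Y).$$
For $j\in S$, let $\phi_{ij}\in V_i$ satisfy $\langle\phi_{ij},v\rangle_S=v_j$ for all $v\in V_i$. Condition (2) gives $\|\phi_{ij}\|_S^2\le\kappa p_i$. Expanding in an orthonormal basis gives $\operatorname{avg}_j1\{j\in S\}\|\phi_{ij}\|_S^2\le p_i$.

By the definition of $\Gamma$, the value $\Gamma^\circ(\eta)$ is at most the larger of
$$\frac{\sqrt{d_1d_2}}N\Big\|\sum_t\eta_t\,\mathbf e_{k_t}(\mathbf e_{j_t}-\mathbf e_{l_t})^T\Big\|_{\rm op}
\quad\text{and}\quad
\max_{k,i}\frac{d_1}{N\sqrt{p_i}}\Big\|\sum_{t:k_t=k}\eta_t(\phi_{ij_t}-\phi_{il_t})\Big\|_S, \tag{6}$$
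where the $\mathbf e$ are standard basis vectors.

Put $n_1=C\kappa_ww^2N/d_1$ and $n_2=C\kappa_ww^2N/d_2$. Note that $n_1\ge\kappa L$ and $n_2\ge L$. With probability at least $1-n^{-6}$, the following hold:

- Each user has at most $Cw^2N/d_1\le n_1$ kept observations.
- Each item appears at most $n_2$ times among the kept observations.
- For all $k$ and $i$, $\ \sum_{t:k_t=k}\|\phi_{ij_t}-\phi_{il_t}\|_S^2\le4n_1p_i$.

The first two statements are Chernoff bounds, with means at most $w^2N/d_1$ and $2\kappa_ww^2N/d_2$. For $w<1$, the third follows from the first and (2). For $w=1$ it is another Chernoff bound: the terms are at most $4\kappa p_i$, the mean is at most $4p_iN/d_1$, and $N/d_1\ge\kappa L$.

Condition on triples $(k,j,l)$ with these properties, and set $\nu=Cw\sqrt{\kappa_wdL/N}$ with $C$ large. We need two bounds.

First, let the $\eta_t\in[-1,1]$ be independent and centered. The matrix sum in (6) has variance parameter at most $2\max(n_1,n_2)$ and summands of norm at most $\sqrt2$. Each vector sum has variance parameter at most $4n_1p_i$ and summands of norm at most $2\sqrt{\kappa p_i}$. Lemma 6 and a union bound give
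$$\Gamma^\circ(\eta)\le\nu\quad\text{with probability at least }1-n^{-6}. \tag{7}$$
We always have $\Gamma^\circ(\eta)\le2n^2$, and $\nu\ge1/n$. Hence, for independent random signs $\eta_t$, the unconditional expectation of $\Gamma^\circ(\eta)$ is at most $2\nu$.

Second, for every $\eta$,
$$\max_k\sum_{t:k_t=k}\eta_t^2\le q\quad\Longrightarrow\quad\Gamma^\circ(\eta)\le\nu\sqrt q. \tag{8}$$
Indeed, for Euclidean unit vectors $a$ and $v$,
$$\sum_t\eta_ta_{k_t}(v_{j_t}-v_{l_t})\le\Big(\sum_t\eta_t^2a_{k_t}^2\Big)^{1/2}\Big(\sum_t(v_{j_t}-v_{l_t})^2\Big)^{1/2}\le\sqrt{2qn_2}.$$
Each vector sum in (6) is at most $\sqrt{4qn_1p_i}$, again by Cauchy–Schwarz.

**Step 2: the size of $\widehat Y$.** Let $\tilde z_k$ minimize $\ell_k(z+Y_k^*)$ over $\mathcal M_k$, and put $\tilde x_k=\tilde z_k+Y_k^*$. Since the truth is feasible, $\ell_k(\tilde x_k)\le\ell_k(\theta_k)$.

For a fixed vector $x$ and user $k$, write
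$$\Lambda=\frac N{d_1}\big(\ell_k(x)-\ell_k(\theta_k)\big),\qquad\Delta_t(x)=\sigma(x_{j_t}-x_{l_t})-P_{kj_tl_t}.$$
Two Bernoulli laws whose means differ by $\Delta$ have Hellinger affinity at most $\sqrt{1-\Delta^2}$. Conditionally on the triples, this gives
$$\mathbb Ee^{-\Lambda/2}\le\exp\Big(-\tfrac12\sum_{t:k_t=k}\Delta_t(x)^2\Big).$$
So $\sum_{t:k_t=k}\Delta_t(x)^2\le\Lambda+2u$ with probability at least $1-e^{-u}$. A union bound over users and net points shows that, with probability at least $1-n^{-2}$,
$$\sum_{t:k_t=k}\Delta_t(\tilde x_k)^2\le C\alpha L^3\quad\text{for all }k.$$

The derivative of $\operatorname{avg}_k\ell_k$ at $\tilde x$ in direction $Y$ is $N^{-1}\sum_t\eta_tA_t(Y)$, where
$$\eta_t=\Delta_t(\tilde x_{k_t})+(P_{k_tj_tl_t}-y_t).$$
By (7) and (8), $\Gamma^\circ(\eta)\le\nu(1+\sqrt{C\alpha L^3})\le\lambda/2$ when $C_2$ is large.

Convexity and the first-order optimality of $\tilde z_k$ therefore give
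$$\operatorname*{avg}_k\ell_k(\hat x_k)\ge\operatorname*{avg}_k\ell_k(\tilde x_k)-\tfrac\lambda2\Gamma(\widehat Y-Y^*).$$
Comparing $(\hat z,\widehat Y)$ with $(\tilde z,Y^*)$ in (3), we obtain
$$\lambda\Gamma(\widehat Y)\le3\lambda\gamma+2n^{-2}. \tag{9}$$
In particular, $\Gamma(\widehat Y)\le5n$.

**Step 3: optimality on every set of users.** For $U\subseteq[d_1]$, replace the rows of $(\hat z,\widehat Y)$ in $U$ by $(\theta_k-Y_k^*,Y_k^*)$. Setting rows to zero does not increase $\Gamma$, so the new matrix has penalty at most $\Gamma(\widehat Y)+\gamma$. Thus, for every $U$,
$$\operatorname*{avg}_k1\{k\in U\}\big(\ell_k(\hat x_k)-\ell_k(\theta_k)\big)\le\lambda\gamma+n^{-2}. \tag{10}$$

**Step 4: from the sample to the population.** Fix a nonempty set $U$, net points $z_k$ for $k\in U$, and a radius $u>0$. For $\Gamma(Y)\le u$, define
$$g_Y(k,j,l,y)=1\{k\in U,\ j,l\in\Omega_k\}\log\frac{2Q}{Q+Q'}.$$
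Here $Q$ and $Q'$ are the probabilities of the answer $y$ under $\theta_k$ and $z_k+Y_k$. Averaging with the true likelihood in this way is a standard device [9]. The functions $g_Y$ have four properties.

- They take values in $[-3\alpha,\log2]$ and are 1-Lipschitz in $Y_{kj}-Y_{kl}$.
- We have $\mathbb Eg_Y^2\le3\mathbb Eg_Y$. This follows from $\mathbb Ee^{-g_Y}=1$ and the inequality $e^{-g}-1+g\ge g^2/3$ for $g\le\log2$.
- By Pinsker's inequality, $2\mathbb Eg_Y\ge\operatorname{avg}_k1\{k\in U\}D_k$, with $D_k$ evaluated at $z_k+Y_k$.
- Since $Q+Q'\ge2\sqrt{QQ'}$, the sample mean of $2g_Y$ is at most $\operatorname{avg}_k1\{k\in U\}(\ell_k(z_k+Y_k)-\ell_k(\theta_k))$.

By the contraction inequality [12] and Step 1, this class has Rademacher complexity at most $2\nu u$.

Apply Lemma 7 with $x=C\alpha L^3|U|$. This choice pays for a union bound over all sets $U$, all choices of net points, and all radii that are multiples of $n^{-2}$ up to $5n$. Now round $\hat z$ to the nets and round $\Gamma(\widehat Y)$ up to such a radius. With probability $1-O(n^{-2})$, every $U$ satisfies
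$$\operatorname*{avg}_k1\{k\in U\}(D_k-\zeta)\le2\operatorname*{avg}_k1\{k\in U\}\big(\ell_k(\hat x_k)-\ell_k(\theta_k)\big)+C\nu\Gamma(\widehat Y)+Cn^{-2}.$$
We used $C\alpha x/N\le\zeta|U|/d_1$ and $\nu\le C$.

Take $U=\{k:D_k>\zeta\}$ and apply (9) and (10). Since $D_k\le1$, the failure events add $O(n^{-2})$ to the expectation. ∎

### 5.3 Proof of Lemma 2

Drop the index $k$ and put $w=2^{-h}$. Let $j$ and $l$ lie in the same heavy bin $B$. Then $|\hat x_j-\hat x_l|<1$, and
$$e_j-e_l=(\theta_j-\theta_l)-(\hat x_j-\hat x_l)$$
has absolute value at most $3\alpha$. Since $\sigma'\ge1/10$ on $[-2,2]$,
$$|\sigma(\theta_j-\theta_l)-\sigma(\hat x_j-\hat x_l)|\ge\tfrac1{10}\min\{1,|e_j-e_l|\}\ge\frac{|e_j-e_l|}{30\alpha}.$$
The vector $e$ has mean zero on $B$, so
$$\operatorname*{avg}_{j,l}1\{j,l\in B\}(e_j-e_l)^2=2m(B)\|e1_B\|^2.$$
As $m(B)\ge w/(60\alpha)$, the heavy bins together contribute at most $C\alpha^3D^h/w$.

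It remains to treat the case in which the union $\Omega'$ of the light bins belongs to $R^h$. Its mass $m'$ then exceeds $w/2$.

Cover $[-\alpha,\alpha]$ by at most $3\alpha$ unit intervals. By Cauchy–Schwarz, the pairs in $\Omega'\times\Omega'$ with $|\theta_j-\theta_l|\le1$ form a fraction at least $m'^2/(3\alpha)$ of all pairs.

For fixed $j$, the items $l\in\Omega'$ with $|\hat x_j-\hat x_l|<2$ lie in at most five light bins. Their mass is at most $w/(12\alpha)\le m'/(6\alpha)$. Hence a fraction at least $m'^2/(6\alpha)$ of all pairs have probability error at least $\sigma(2)-\sigma(1)$. This gives $D^h\ge w^2/(C\alpha)$, and therefore
$$\|e1_{\Omega'}\|^2\le\alpha^2w\le C\alpha^3D^h/w.\qquad∎$$

### 5.4 Proof of Lemma 3

The sets $\Omega_k^h$ and $R_k^h$ have mass at most $2^{-h}$. By Markov's inequality, each stage deletes mass at most $1/\kappa$. The same holds for each pair $(h,i)$ in step 2 of the frame update.

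For step 3, note that (2) always holds for $V_I$, because $p_I\ge d_2$. For $i<I$, fix a basis of $V_i$ and consider its Gram determinant for $\langle\cdot,\cdot\rangle_S$. Deleting $j$ multiplies this determinant by
$$1-\frac{1-\tau}{d_2}\max_{v\in V_i\setminus\{0\}}\frac{v_j^2}{\|v\|_S^2}.$$
This factor is at most one. It is at most $\exp(-\kappa p_i/(2d_2))$ if $j$ violates (2) for $V_i$.

Since $\tau\|v\|^2\le\|v\|_S^2\le\|v\|^2$, the product of all the factors is at least $\tau^{p_i}$. The deletions caused by $V_i$ therefore have mass at most $2\log(1/\tau)/\kappa\le4L/\kappa$.

A round and its update thus delete mass at most $CL^2/\kappa$, and there are $L+1$ rounds. ∎

### 5.5 Proof of Lemma 4

Expectations are over the anchors. The set $S$ and the projections $\Pi_i$ belong to the new frame.

**Representing users by anchors.** For $i<I$, define
$$q_i(k)=\min\Big\{|c|^2:\ \theta_k=\sum_{a\le2^i}c_a\theta_{u_a}\Big\}\in[0,\infty].$$
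We claim that
$$\mathbb E\operatorname*{avg}_k\min\{q_i(k),1\}\le2r/2^i. \tag{11}$$
To see this, let $u_0$ be one more independent uniform user. Let $K\subseteq\mathbb R^{2^i+1}$ be the space of linear relations among $\theta_{u_0},\dots,\theta_{u_{2^i}}$. The zeroth diagonal entry of the projection onto $K$ is
$$\max\{c_0^2:c\in K,\ |c|\le1\}=\frac1{1+q_i(u_0)}.$$
The corresponding entry for $K^\perp$ is thus at least $\frac12\min\{q_i(u_0),1\}$. The projection onto $K^\perp$ has trace at most $r$, and its diagonal entries are exchangeable. This proves (11).

Let $i(k)$ be the first $i<I$ with $q_i(k)\le1$, and let $i(k)=I$ if there is none. By (11), the expected fraction of users with $i(k)\ge i$ is at most $4r/2^i$. Writing $\bar p=\operatorname{avg}_kp_{i(k)}$, we get
$$\mathbb E\bar p\le4rs(I+1)\lesssim\alpha r. \tag{12}$$

**The decomposition.** With $i=i(k)$, write
$$\theta_k=\Pi_i\bar\theta_k+\Pi_ie_k+X_k,\qquad X_k=\theta_k-\Pi_i\theta_k.$$
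The first term lies in $M_k$ and has norm at most $2\alpha$. The second lies in $V_i$. Consequently,
$$\gamma\le\operatorname*{avg}_k\sqrt{p_{i(k)}}\,\|\Pi_{i(k)}e_k\|_S+\|X\|_{*,S}. \tag{13}$$

Let $f_k^h=e_k1_{R_k^h\cap S}$ if $(k,h)$ is not exceptional, and let $f_k^h=0$ otherwise. Put $g_k=e_k-\sum_hf_k^h$. The sets $R_k^h$ cover $S$ and $|e_{kj}|\le3\alpha$, so $\|g_k\|_S^2\le F_k$. The numbers $F_k$ do not depend on the anchors.

**The first term of (13).** For $v\in V_i$ with $\|v\|_S=1$, (2) and (4) give $\langle f_k^h,v\rangle_S\le\beta\sqrt{\kappa p_i}$. Hence
$$\|\Pi_ie_k\|_S\le\sqrt{F_k}+(H+1)\beta\sqrt{\kappa p_i}.$$
The first term of (13) is therefore at most $\sqrt{\bar pF}+(H+1)\sqrt\kappa\,\beta\bar p$. By (12), its expectation satisfies the required bound.

**The second term of (13).** Users with $i(k)=I$ have $X_k=0$. Fix $i<I$. Let $G$ be the $d_1\times2^i$ matrix whose $k$th row attains $q_i(k)$ if $i(k)=i$, and is zero otherwise.

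A minimum-norm solution depends linearly on $\theta_k$, so $\operatorname{rank}G\le r$. Put $\chi^2=\operatorname{avg}_k|G_k|^2$. By (11), $\mathbb E\chi^2\le2r/2^i$.

Every $\bar\theta_{u_a}$ with $a\le2^i$ lies in $V_i$. For users with $i(k)=i$, it follows that
$$X_k=(\mathrm{Id}-\Pi_i)\sum_aG_{ka}e_{u_a}.$$
Applying $\mathrm{Id}-\Pi_i$ to all rows does not increase $\|\cdot\|_{*,S}$. For any matrix $E$ with rows $E_a$, Hölder's inequality for Schatten norms gives
$$\|GE\|_{*,S}\le\chi\Big(\sum_a\|E_a\|_S^2\Big)^{1/2},\qquad
\|GE\|_{*,S}\le\sqrt r\,\chi\max_{|c|=1}\Big\|\sum_ac_aE_a\Big\|_S.$$

Apply the first bound to $E_a=g_{u_a}$. Since $\mathbb E\sum_aF_{u_a}=2^iF$, the expected contribution is at most $\sqrt{2rF}$.

Apply the second bound to $E_a=f_{u_a}^h$. By step 2 of the update, each item lies in the support of at most $\kappa2^{i-h}$ of these rows. Cauchy–Schwarz in each coordinate gives, for $|c|=1$,
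$$\Big\|\sum_ac_af_{u_a}^h\Big\|_S^2\le\kappa2^{i-h}\sum_ac_a^2\|f_{u_a}^h\|^2\le\kappa2^i\beta^2.$$
The expected contribution is at most $r\sqrt{2\kappa}\,\beta$. Summing over $h\le H$ and $i<I$ proves the lemma. ∎

### 5.6 Proof of Lemma 5

Fix a user and drop the index $k$. Let $t_j=\operatorname{avg}_lP_{jl}$ and $\eta_j=|\operatorname{avg}_l\widehat P_{jl}-t_j|$. A misordered pair satisfies $|t_j-t_l|\le2\max(\eta_j,\eta_l)$. Charge it to the item with the larger error, say $j$.

Let $J=\{l:\theta_l<\theta_j,\ t_j-t_l\le2\eta_j\}$. If $J$ is nonempty, let $l^*$ be a member with the lowest score. Then $P_{jl}\ge P_{l^*l}$ for all $l$, and $P_{l^*l}\le1/2$ for $l\in J$. Therefore
$$2\eta_j\ge t_j-t_{l^*}\ge\operatorname*{avg}_l1\{l\in J\}(P_{jl}-\tfrac12).$$
Items below $j$ thus contribute at most $4\eta_j$ to the average of $|2P_{jl}-1|$ over $l$. The same holds for items above $j$.

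Each pair occurs in two orders, so the user's regret is at most $16\operatorname{avg}_j\eta_j$. Averaging over users proves the lemma. ∎

### 5.7 Proof of Theorem 2

Let $(q_1,q_2)=(d_1,r)$ if $d_1\ge d_2$, and $(q_1,q_2)=(r,d_2)$ otherwise. Then $q_1q_2\ge rd/2$. Divide the users into $q_1$ groups and the items into $q_2$ groups, as evenly as possible.

Give each of the resulting $q_1q_2$ cells an independent uniform score in $\{-a,a\}$, where
$$a=\tfrac18\min\{1,\sqrt{q_1q_2/n}\}.$$
Every such matrix satisfies (1).

At least one third of the triples $(k,j,l)$ have $j$ and $l$ in different groups. Fix one. With probability $1/2$, the cells of $(k,j)$ and $(k,l)$ have opposite scores. Condition on this event and on all other cells.

Two hypotheses remain. An observation involves one of the two cells with probability at most $16/(q_1q_2)$. Its log-odds then differ by at most $4a$ under the two hypotheses, which costs at most $2a^2$ in Kullback–Leibler divergence. The total divergence is at most $32na^2/(q_1q_2)\le1/2$.

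By Pinsker's inequality, any ranking misorders $j$ and $l$ with conditional probability at least $1/4$. The cost of doing so is $\tanh a$. The average regret is therefore at least $(\tanh a)/24$. Lemma 5 transfers the bound to $\operatorname{Err}$. ∎

### 5.8 Concentration Bounds

**Lemma 6** (Tropp [17], Theorem 1.6). *Let $E_t$ be independent centered matrices with at most $n$ rows and at most $n$ columns. Suppose that $\|E_t\|_{\rm op}\le R$, and that both $\|\sum_t\mathbb EE_tE_t^T\|_{\rm op}$ and $\|\sum_t\mathbb EE_t^TE_t\|_{\rm op}$ are at most $v$. Then*
$$\mathbb P\Big(\Big\|\sum_tE_t\Big\|_{\rm op}\ge u\Big)\le2n\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).$$

In particular, the norm is at most $C(\sqrt{vL}+RL)$ with probability at least $1-n^{-10}$.

**Lemma 7** (Bartlett, Bousquet and Mendelson [2], Theorem 3.3). *Let $\mathcal F$ be a class of functions with values in an interval of length $K\ge1$, and suppose $\mathbb Ef^2\le3\mathbb Ef$ for all $f\in\mathcal F$. Let $O_1,\dots,O_N$ be independent copies of the observation, and let $\eta_t$ be independent random signs. Suppose that $\mathcal R>0$ bounds $\mathbb E\sup_fN^{-1}\sum_t\eta_tf(O_t)$. Then, with probability at least $1-e^{-x}$,*
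$$\mathbb Ef\le\frac2N\sum_tf(O_t)+C\mathcal R+\frac{CKx}N\qquad\text{for all }f\in\mathcal F.$$

This is the case of the cited theorem with variance functional $\mathbb Ef^2$ and the constant sub-root function $3\mathcal R$. The net and testing inequalities used above can be found in [18, 19].

## 6 Discussion

Strong preferences make some score differences exponentially hard to estimate. We have shown that this difficulty is confined to a few offsets per user. Rankings and comparison probabilities can be learned in polynomial time at the matrix completion rate, with an overhead polynomial in $\alpha$ and $\log n$.

Three questions remain open. First, we have not optimized the powers of $\alpha$ and $\log n$, and we do not know whether efficient estimators need any polynomial factor in $\alpha$. The procedure was designed for the analysis and has not been tested numerically.

Second, in squared error we obtain the rate $rd/n$ on all but any fixed fraction of the items, but only $(rd/n)^{2/3}$ on all of them, up to the same overhead. The obstacle in our argument is a small set of items that are rarely compared with one another.

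Third, the proof uses uniform sampling and the logistic link. It would be useful to know how far it extends to user-specific sampling distributions and to other choice models.
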